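# Estimation of the sphere radius density in Wicksell's corpuscle problem without independence or mixing

Claude

*Autonomous unpublished manuscript*

We consider Wicksell's corpuscle problem for a stationary packing of disjoint spheres, with radii bounded away from zero and infinity, cut by an isotropic random plane. We show that the inversion does not amplify the dependence between the spheres. Under a mild bound on the variance of sphere counts, kernel estimators have the same asymptotic mean integrated squared error as for independent observations, constant included. From three independent sections of such a packing we construct a cross-validated estimator which, for bounded densities, is asymptotically as good as a kernel estimator with the best bandwidth. It satisfies a Pinsker bound for every Sobolev smoothness above 1/2. Dilute packings show that no smaller constant is valid in general.

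*AMS subject classification:* 62G07, 60D05, 62G20.
*Key words and phrases:* cross-validation, hard spheres, kernel density estimators, minimax risk, stereology.

## 1. Introduction.

A plane cut through an opaque body containing spheres shows a pattern of circles. Wicksell (1925) found that if the sphere radii have density f and mean μ, then the circle radii $X_1,\dots,X_n$ have density

$$g(y)=\frac{y}{2\mu}G_f(y),\qquad G_f(y):=2\int_y^\infty\frac{f(r)}{\sqrt{r^2-y^2}}\,dr. \tag{1.1}$$

This relation concerns expectations only, and it holds for every stationary system of spheres; see Mecke & Stoyan (1980) and, for fixed specimens, Jensen (1984).

The theory of how *accurately* (1.1) can be inverted rests almost entirely on the assumption that the $X_i$ are independent. This is so for the kernel estimators of Taylor (1983), Hall & Smith (1988) and Van Es & Hoogendoorn (1988, 1990), and for the wavelet estimator of Antoniadis, Fan & Gijbels (2001). It is also so for the results on the distribution function of Groeneboom & Jongbloed (1995), Golubev & Levit (1998) and Gili, Jongbloed & Van der Vaart (2023). Van Es & Hoogendoorn (1988) point out that the assumption often fails. Real spheres exclude one another, their radii depend on their neighbours, and they may have long range order. The closest work on dependent spheres known to us is Heinrich (2007, 2016). He obtains limit laws for the empirical radius distribution when the centres are Brillinger mixing, a condition on cumulants of all orders, and the radii are still independent.

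We show that neither mixing nor independent radii are needed for the mean squared error theory, provided that the plane is isotropic. In section 2 we prove a covariance formula for every stationary packing with radii in an interval $[\varepsilon,R]$, $\varepsilon>0$. Up to a small remainder, the arrangement of the spheres enters only through the error which would be made by an observer who is told their true radii. In section 3 we deduce the mean integrated squared error of the estimator of Van Es & Hoogendoorn. It is asymptotically the same as for independent data whenever the variance of sphere counts in a ball of radius t, weighted by a bounded function of the radii, is $O(t^\nu)$ for some $\nu<4$. For a Poisson process $\nu=3$.

Van Es & Hoogendoorn also suggested a cross-validation method, without a proof that it works. In section 4 we leave out a whole section instead of one profile, and prove an oracle inequality for three or more independent sections. In section 5 we obtain an adaptive minimax bound with an explicit constant, and a lower bound for dilute packings.

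## 2. The covariance of profile statistics.

By a *packing* we mean a stationary random collection of disjoint open balls in $\mathbb R^3$, with centres $c_i$ and radii $r_i\in[\varepsilon,R]$, where $0<\varepsilon<R<\infty$. Let $\lambda>0$ be the mean number of centres per unit volume, and F the distribution of the radii. Nothing else is assumed. For instance, any deterministic periodic arrangement, shifted uniformly, is a packing.

A *field* is a disc of radius $L\ge1$ about the origin, in a plane whose normal is uniformly distributed and independent of the packing. We observe the profiles with centres in the field. Put

$$A=\pi L^2,\qquad N=\lambda A .$$

The expected number of profiles is $2\mu N$. Constants C may depend on ε, R and on quantities declared to be fixed, but not on λ, L or the packing.

The reason for our results is the following elementary fact. The same integration occurs in second order stereology, cf. Hanisch & Stoyan (1981), and we claim no novelty for it.

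**Lemma 2.1.** *Given that an isotropic uniform random plane hits two fixed disjoint balls, the signed distances from their centres to the plane are independent and uniformly distributed.*

**Proof.** Let the centres be c and c′, at distance d, and let the radii be r and r′. The plane $\{x: x\cdot e=t\}$ has e uniform on the unit sphere and t distributed by Lebesgue measure. Put $s=c\cdot e-t$ and $s'=c'\cdot e-t$. By Archimedes' theorem $s'-s$ is uniform on $[-d,d]$, so $(s,s')$ has constant density on the strip $|s-s'|\le d$. Since $d\ge r+r'$, this strip contains the rectangle $|s|<r$, $|s'|<r'$. □

A bounded field disturbs this independence, and we have to show that the disturbance is small. After a uniform random rotation we may assume that the packing is isotropic and the plane horizontal. Write $c_i=(y_i,s_i)\in\mathbb R^2\times\mathbb R$. For a bounded measurable function $u(s,r)$ which vanishes for $|s|\ge r$, define

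$$S(u)=\frac1N\sum_{i:|y_i|\le L}u(s_i,r_i),\qquad u^\circ(r)=\int u(s,r)\,ds,\qquad \bar u(s,r)=\frac{u^\circ(r)}{2r}I_{\{|s|<r\}},$$

$$\|u\|_*^2=\int\sup_z\Big|\int e^{izs}u(s,r)\,ds\Big|^2dF(r).$$

By Campbell's theorem $S(u)$ and $S(\bar u)$ both have expectation $\int u^\circ dF$. The first can be computed from the profiles, up to the factor N, if u depends only on $r^2-s^2$. The second is the natural estimator for an observer who is told the true radii of the spheres that were hit.

**Theorem 2.2.** *For every packing and all functions $u_1,u_2$ as above,*

$$\Big|\operatorname{cov}(S(u_1),S(u_2))-\frac1N\iint u_1u_2\,ds\,dF-\operatorname{cov}(S(\bar u_1),S(\bar u_2))\Big|\le\frac CN\|u_1\|_*\|u_2\|_* . \tag{2.1}$$

The term with the double integral is the covariance for a Poisson system of freely overlapping spheres. In that system the profile radii are independent, given their number.

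**Proof.** Let α be the expected counting measure of the triples $(d,r,r')=(|c_i-c_j|,r_i,r_j)$ with $c_i\in[0,1]^3$ and $j\ne i$. It is symmetric in r and r′, and concentrated on $d\ge r+r'$. Let $A\gamma(x)$ be the area common to two discs of radius L at distance x. Then γ has Lipschitz constant at most 1/L, and it vanishes for $x\ge2L$. By stationarity, isotropy and the argument of lemma 2.1,

$$E\,S(u_1)S(u_2)=\frac1N\iint u_1u_2\,ds\,dF+\frac A{N^2}\int\frac1{2d}\iint u_1(s,r)u_2(s',r')\,\gamma\big(\sqrt{d^2-(s-s')^2}\big)\,ds\,ds'\,d\alpha . \tag{2.2}$$

Write $\gamma(\sqrt{d^2-t^2})=\gamma(d)+e_d(t)$ for $|t|\le\min(d,2R)$. The contribution of $\gamma(d)$ to (2.2) depends only on $u_1^\circ$ and $u_2^\circ$, so it is the same for the pair $\bar u_1,\bar u_2$.

We now bound the contribution of $e_d$, which vanishes for $d>2L+2R$. We have $e_d(0)=0$ and

$$|e_d'(t)|\le\frac{|t|}{L\sqrt{d^2-t^2}} .$$

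Considering $d\le4R$ and $d>4R$ separately, we see that the $L_{3/2}$ norm of $e_d'$ is at most $C/(Ld)$. Extend $e_d$ linearly to zero over a unit interval on each side. The extension and its derivative both satisfy this bound, so the inequalities of Hölder and Hausdorff–Young give

$$\int|\hat e_d(z)|\,dz\le\big\|(1+|z|)\hat e_d\big\|_3\,\big\|(1+|z|)^{-1}\big\|_{3/2}\le\frac C{Ld}.$$

Let $U_k(r)=\sup_z|\int e^{izs}u_k(s,r)ds|$. By Fourier inversion

$$\Big|\iint u_1(s,r)u_2(s',r')e_d(s-s')\,ds\,ds'\Big|\le\frac C{Ld}U_1(r)U_2(r').$$

The centres are at least 2ε apart. So for each i the sum of $|c_i-c_j|^{-2}$ over the other centres within distance $2L+2R$ is at most CL. By the Cauchy–Schwarz inequality and the symmetry of α,

$$\int_{d\le2L+2R}\frac{U_1(r)U_2(r')}{Ld^2}\,d\alpha\le C\lambda\|u_1\|_*\|u_2\|_* .$$

Thus $e_d$ contributes at most $C\|u_1\|_*\|u_2\|_*/N$ to (2.2). The same holds for the pair $\bar u_1,\bar u_2$, because $\|\bar u\|_*\le\|u\|_*$. Finally $|\iint\bar u_1\bar u_2\,ds\,dF|\le\|u_1\|_*\|u_2\|_*/(2\varepsilon)$. Subtracting the two versions of (2.2) gives (2.1). □

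We measure the error of the observer who knows the true radii by the *design factor*

$$D=1+N\sup\{\operatorname{var}S(\bar u):|u^\circ|\le1\}.$$

Some control of this error is unavoidable, since a field has to be representative of the material. The next result shows how little is needed.

**Theorem 2.3.** *Fix $\nu\in[0,6]$, $\nu\ne4$. Suppose that for all $t\ge1$ and all measurable a with $|a|\le1$,*

$$\operatorname{var}\sum_{|c_i|<t}a(r_i)\le M\lambda t^\nu. \tag{2.3}$$

*Then $D\le C(1+M)(1+L^{\nu-4})$. In particular D is bounded if $\nu<4$.*

**Proof.** By theorem 2.2 it suffices to bound $N\operatorname{var}S(u)$ for $u=a(r)I_{\{|s|<\varepsilon\}}/(2\varepsilon)$. Let Γ be the spectral measure of $\sum a(r_i)\delta_{c_i}$, so that $\operatorname{var}\sum a(r_i)q(c_i)=\int|\hat q|^2d\Gamma$ for bounded q with compact support (Daley & Vere-Jones (2003), chapter 8). It is rotation invariant.

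Taking for q the indicator of a ball, we find that $\Gamma(|\xi|\le1/t)$ is at most $Ct^{-6}$ times the variance in (2.3). For $t\le\varepsilon$ the ball contains at most one centre, and that variance is at most $C\lambda t^3$. Hence

$$\Gamma(|\xi|\le k)\le CM\lambda k^{6-\nu}\quad(k\le1),\qquad \Gamma(|\xi|\le k)\le C\lambda k^3\quad(k\ge1). \tag{2.4}$$

Now $\operatorname{var}S(u)=\lambda^{-2}\int\Phi(|\xi|)\,d\Gamma$, where $\Phi(k)$ is the mean over the sphere $|\xi|=k$ of

$$\Big(\frac{2J_1(L|\xi'|)}{L|\xi'|}\Big)^2\Big(\frac{\sin\varepsilon\xi_3}{\varepsilon\xi_3}\Big)^2,\qquad \xi=(\xi',\xi_3).$$

The first factor is at most $C\min(1,(L|\xi'|)^{-3})$, so its integral over $\xi'$ is at most $C/L^2$. The caps $|\xi'|\le k/2$ therefore contribute at most $C(Lk)^{-2}\min(1,k^{-2})$ to the mean. The rest of the sphere contributes at most $C(Lk)^{-3}\min(1,k^{-1})$. Since also $\Phi\le1$,

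$$\Phi(k)\le C\min(1,(Lk)^{-2})\min(1,k^{-2}).$$

Summing over dyadic shells with (2.4) gives $\int\Phi\,d\Gamma\le C(1+M)\lambda L^{-2}(1+L^{\nu-4})$. □

**Remark 2.4.** Condition (2.3) holds with $\nu=3$ if the correlations of the marked process are integrable. It also holds with $\nu=3$ for a randomly shifted lattice with independent radii, since the number of lattice points has variance $O(t^2)$ (Kendall & Rankin (1953)). That packing is not mixing.

## 3. The mean integrated squared error of the kernel estimator.

From now on F has a square integrable density f. For a function q on $(0,\infty)$ write $\tilde q(\omega)=\int_0^\infty q(r)\sin\omega r\,dr$, and put $\theta=\tilde f$. For functions of $\omega>0$ we use the $L_2$ norm with respect to $(2/\pi)d\omega$, so that $\|\tilde q\|=\|q\|$.

If a is a Lipschitz function with $a(0)=0$, Abel's inversion formula says that

$$\varphi_a(y)=\frac1\pi\int_0^y\frac{a'(t)}{\sqrt{y^2-t^2}}\,dt\qquad\text{satisfies}\qquad\int_{-r}^r\varphi_a\big(\sqrt{r^2-s^2}\big)\,ds=a(r). \tag{3.1}$$

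For $a(r)=\sin\omega r$ we get $\varphi_a(y)=\frac\omega2J_0(\omega y)$. So

$$Y(\omega)=\frac1N\sum_{i=1}^n\frac\omega2J_0(\omega X_i)$$

is an unbiased estimator of $\theta(\omega)$. If we have $m\ge1$ *independent fields*, that is, independent copies of the whole observation, then $\bar Y$ denotes the mean of the corresponding $Y_1,\dots,Y_m$.

A *filter* is a continuous function κ on $[0,\infty)$ with $\kappa(0)=1$ and $\kappa(x)=O(x^{-2})$ as $x\to\infty$. Let $f_h$ be the function with sine transform $\kappa(h\omega)\bar Y(\omega)$.

This family contains the estimator of Van Es & Hoogendoorn (1988). Let K be a continuous symmetric density with support $[-1,1]$, whose derivative has bounded variation, and let κ be its Fourier transform. Apply (3.1) to $a(r)=h^{-1}\{K((x-r)/h)-K((x+r)/h)\}$, whose sine transform in x is $\kappa(h\omega)\sin\omega r$. For $m=1$ and $x\ge h$ this gives

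$$f_h(x)=\frac{-1}{\pi Nh^2}\sum_{i=1}^n\int_0^{X_i}\frac{K'((x-t)/h)}{\sqrt{X_i^2-t^2}}\,dt,$$

which is $n/(2N)$ times their estimator of $f/\mu$. The factor N is usually unknown, and we estimate it in section 4.

**Theorem 3.1.** *Fix a filter κ, and put*

$$M_\kappa(h)=\big\|(1-\kappa(h\,\cdot))\theta\big\|^2+\frac{V(\kappa)}{mNh^2},\qquad V(\kappa)=\frac1{2\pi}\int_0^\infty x\kappa(x)^2dx.$$

*For every packing with a square integrable radius density, and for $0<h\le1$,*

$$\Big|E\|f_h-f\|^2-M_\kappa(h)\Big|\le C\,\frac{h^{1/2}+Dh}{mNh^2}. \tag{3.2}$$

**Proof.** We have $Y(\omega)=S(u_\omega)$ with $u_\omega(s,r)=\frac\omega2J_0(\omega\sqrt{r^2-s^2})$ for $|s|<r$. The formula for the Fourier transform of the uniform distribution on a sphere gives

$$\int e^{izs}u_\omega(s,r)\,ds=\frac{\omega\sin(r\sqrt{\omega^2+z^2})}{\sqrt{\omega^2+z^2}}.$$

So $\|u_\omega\|_*\le1$ for all ω, and theorem 2.2 yields

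$$\Big|\operatorname{cov}(Y(\omega),Y(\omega'))-\frac1N\iint u_\omega u_{\omega'}\,ds\,dF\Big|\le\frac{CD}N. \tag{3.3}$$

Termwise integration of $J_0(x)^2=\sum_k(-1)^k(2k)!\,(k!)^{-4}(x/2)^{2k}$ shows that

$$\int u_\omega(s,r)^2ds=\frac\omega4\int_0^{2\omega r}J_0(x)\,dx .$$

Since $|\int_0^zJ_0-1|\le Cz^{-1/2}$ and $r\ge\varepsilon$, it follows that

$$\Big|N\operatorname{var}Y(\omega)-\frac\omega4\Big|\le C(\sqrt\omega+D). \tag{3.4}$$

Multiply by $\kappa(h\omega)^2/(mN)$ and integrate. This gives (3.2), because the first term of $M_\kappa(h)$ is the integrated squared bias. □

The function $M_\kappa$ does not involve the arrangement of the spheres. If λ is fixed, K is as above and f is smooth, then the best bandwidth is of order $N^{-1/6}$ and the error is of order $N^{-2/3}$. By theorem 2.3 both constants are the same for all packings with this λ and f which satisfy (2.3) with some $\nu<13/3$.

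**Remark 3.2.** If a increases from 0 to 1, then $\varphi_a\ge0$, and the corresponding u has $\|u\|_*\le1$ however steep a is. So the variance of a smoothed estimator of $1-F(x)$ differs from its Poisson value by at most $CD/N$, for every bandwidth.

## 4. Cross-validation between fields.

Theorem 2.2 gives second moments only. The usual analysis of cross-validation needs higher moments, so we use the independence between fields instead. We choose a separate weight on each of a sequence of frequency blocks, an idea due to Efromovich & Pinsker (1984); see Cavalier & Tsybakov (2002) for inverse problems with Gaussian noise.

Suppose that we have $m\ge3$ independent fields, and that ε is known. Put $Z_a=NY_a$, which is observable, and

$$\hat N=\frac1{m\pi\varepsilon}\sum\arcsin\min(1,\varepsilon/X_i),$$

where the sum is over the profiles in all fields. This is (3.1) for the function $\min(r/\varepsilon,1)$. So by theorem 2.2

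$$E\hat N=N,\qquad\operatorname{var}(\hat N/N)\le CD/N. \tag{4.1}$$

Let $\delta=1/\log A$ and $k_j=\delta^{-9}(1+\delta)^j$, and let J be the first index with $k_J\ge A$. For $0\le j<J$, a subscript j denotes the norm or inner product restricted to $B_j=[k_j,k_{j+1})$. Leaving out one field at a time leads to the least squares criterion

$$w^2\|\bar Z\|_j^2-\frac{2w}{m(m-1)}\sum_{a\ne b}\langle Z_a,Z_b\rangle_j . \tag{4.2}$$

Let $\hat w_j$ be its smallest minimizer in $[0,1]$. We keep a block only if all fields agree on it, in the sense that the event

$$T_j=\big\{\langle Z_a,Z_b\rangle_j>\delta^2\|Z_a\|_j^2+\delta^2k_j^2\hat N\ \text{ for all }a\ne b\big\}$$

occurs. Let $f^{(1)}$ have sine transform $\bar Z/\hat N$ on $(0,k_0)$, $\hat w_jI_{T_j}\bar Z/\hat N$ on $B_j$, and zero on $[k_J,\infty)$. If $\hat N=0$ put $f^{(1)}=0$. Our estimator $\hat f$ is the projection of $f^{(1)}$ on the ball $\{\|q\|\le\log A\}$.

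**Theorem 4.1.** *Fix $m\ge3$, $p>2$, $H<\infty$ and a filter κ. As $A\to\infty$,*

$$E\|\hat f-f\|^2\le(1+o(1))\inf_{h>0}M_\kappa(h)+C\,\frac{(\log A)^{18}}N, \tag{4.3}$$

*uniformly over all packings with $D\le H$ and $\|f\|_p\le H$.*

The estimator does not depend on κ. For a kernel K as in section 3 and a fixed packing, the infimum is at least of order $N^{-2/3}$, so the last term is negligible. Under the conditions of the theorem, $\hat f$ is therefore asymptotically at least as good as each such kernel estimator with its best bandwidth.

We first treat a single block. Let $Y_1,\dots,Y_m$ be independent and identically distributed in a real Hilbert space, with mean θ. Suppose that their covariance operator has trace v and operator norm at most ρ. Define $\hat w$ by (4.2) with Y in place of Z, and put

$$t=\|\theta\|^2,\qquad r^*=\min_w\{(1-w)^2t+w^2v/m\}=\frac{tv}{mt+v},$$

$$T(\tau)=\{\langle Y_a,Y_b\rangle>\delta^2\|Y_a\|^2+\tau\ \text{ for all }a\ne b\}.$$

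**Lemma 4.2.** *Fix $m\ge3$ and $c\ge1$. Suppose that $v>0$, $0<\delta\le1/4$, $\delta v/c\le\tau\le c\delta v$ and $\rho\le c\delta^8v$. Then for every event T with $T(2\tau)\subset T\subset T(\tau/2)$,*

$$E\|\hat wI_T\bar Y-\theta\|^2\le(1+C\delta)r^*+\frac{C\rho^2}{\delta^7\tau}.$$

**Proof.** Write $\xi_a=Y_a-\theta$ and $\Lambda(w)=\|w\bar Y-\theta\|^2$. Let $W_1=\langle\theta,\bar\xi\rangle$, and let $W_2$ be the mean of the $\langle\xi_a,\xi_b\rangle$, $a\ne b$. Then $EW_1^2\le\rho t$ and $EW_2^2\le\rho v$. The loss $\Lambda(w)$ equals the criterion plus $t+2w(W_1+W_2)$. Since $\hat w$ minimizes a quadratic over an interval, we have for all $w\in[0,1]$

$$\Lambda(\hat w)-\Lambda(w)\le2(\hat w-w)(W_1+W_2)-(\hat w-w)^2\|\bar Y\|^2 .$$

If $\|\bar Y\|^2\ge t/4$, the terms without $W_2$ add up to at most $4W_1^2/t$. Otherwise $\langle\theta,\bar Y\rangle\le t/2$, so $|W_1|\ge t/2$ and $2|W_1|\le4W_1^2/t$. In both cases

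$$\Lambda(\hat w)\le\Lambda(w)+\Delta,\qquad\Delta=4W_1^2/t+2|W_2|,\qquad E\Delta\le C\delta^4v, \tag{4.4}$$

where the first term of Δ is omitted if $t=0$. We distinguish three cases.

*Case 1: $t\ge8\tau$.* The loss is at most $\Lambda(\hat w)+tI_{T^c}$. Outside T there are $a\ne b$ with

$$\langle Y_a,Y_b\rangle\le\delta^2\|Y_a\|^2+2\tau\le3t/8+2\delta^2\|\xi_a\|^2 .$$

So either $2\delta^2\|\xi_a\|^2\ge t/8$ or $\langle Y_a,Y_b\rangle\le t/2$. This inner product has mean t and variance at most $2\rho t+\rho v$. By the inequalities of Markov and Chebyshev,

$$tP(T^c)\le C(\delta^2v+\rho+\rho v/t)\le C\delta^2v .$$

With (4.4), the risk is at most $r^*+C\delta^2v$. This suffices, since $r^*\ge\delta v/C$.

*Case 2: $\delta^2\tau/8\le t<8\tau$.* By (4.4) with $w=0$, the loss is at most $t+\Delta$ both on and off T. Here $E\Delta\le C\delta t$ and $t\le(1+C\delta)r^*$.

*Case 3: $t<\delta^2\tau/8$.* Put $z=\delta^2\|Y_1\|^2+\tau/2$. Then $z\ge\delta\|Y_1\|\sqrt{2\tau}$, and hence $\langle Y_1,\theta\rangle\le z/2$. On T we therefore have $\langle Y_1,\xi_b\rangle>z/2$ for $b=2$ and for $b=3$. Given $Y_1$, these two events are independent, and each has probability at most $4\rho\|Y_1\|^2/z^2\le4\rho/(\delta^2z)$. Thus

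$$E\|Y_1\|^2I_T\le E\,\frac z{\delta^2}\Big(\frac{4\rho}{\delta^2z}\Big)^2\le\frac{32\rho^2}{\delta^6\tau}.$$

The same bound holds for each $Y_a$, and so for $\bar Y$. The loss is at most $(1+\delta)t+(1+1/\delta)\|\bar Y\|^2I_T$, and again $t\le(1+C\delta)r^*$. □

**Proof of theorem 4.1.** Let $v_j$ be the trace of the covariance operator of Y on $B_j$. By (3.4)

$$v_j=(1+O(\delta))\frac2\pi\int_{B_j}\frac\omega{4N}\,d\omega\asymp\frac{\delta k_j^2}N. \tag{4.5}$$

Next we bound the norm of this operator. Since $r^2-y^2\ge\varepsilon(r-y)$ for $r\ge\max(y,\varepsilon)$, and $p>2$, Hölder's inequality gives $G_f\le C$. For q supported on $B_j$ we obtain from (3.3)

$$N\operatorname{var}\langle Y,q\rangle\le C\int_0^R\Big(\int q(\omega)J_0(\omega y)\,\omega\,d\omega\Big)^2G_f(y)\,y\,dy+CD\Big(\int|q|\Big)^2\le Ck_j\|q\|^2 .$$

Here we used that the Hankel transform is an isometry from $L_2(\omega\,d\omega)$ to $L_2(y\,dy)$. So we may take $\rho_j=Ck_j/N$. As $k_j\ge\delta^{-9}$, lemma 4.2 applies with $\tau_j=\delta^2k_j^2/N$, and its remainder is at most $C\delta^{-9}/N$.

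Let $\mathcal E$ be the event $|\hat N/N-1|\le\delta$. Define $f^{(2)}$ like $f^{(1)}$, but divide by N instead of $\hat N$, and replace $T_j$ by $T(\tau_j)$ outside $\mathcal E$. The modified events lie between $T(2\tau_j)$ and $T(\tau_j/2)$. The interval $(0,k_0)$ contributes at most $C\delta^{-18}/N$ to the risk, and $J\le C\delta^{-2}$. Hence

$$E\|f^{(2)}-f\|^2\le(1+C\delta)\sum_{j<J}r_j^*+\|\theta I_{[k_J,\infty)}\|^2+\frac{C}{\delta^{18}N}. \tag{4.6}$$

For large A the projection does not increase the loss, and it bounds the loss by $4\log^2A$. On $\mathcal E$ we have $f^{(1)}=(N/\hat N)f^{(2)}$, so that

$$\|\hat f-f\|^2\le(1+C\delta)\|f^{(2)}-f\|^2+C\delta^{-1}(\hat N/N-1)^2 .$$

By (4.1) we also have $P(\mathcal E^c)\le C/(\delta^2N)$. It follows that (4.6) holds for $\hat f$ as well.

It remains to compare (4.6) with $M_\kappa(h)$. If $h<A^{-3/4}$ then $M_\kappa(h)\ge A^{1/2}/C>4\log^2A$, because $N\le CA$, and there is nothing to prove. So let $h\ge A^{-3/4}$. Then $|\kappa(h\omega)|\le CA^{-1/2}$ on $[k_J,\infty)$. The middle term of (4.6) is therefore at most $1+o(1)$ times the squared bias on that interval.

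To bound $r_j^*$, use the weight $w_j=\min(1,\sup_{B_j}|\kappa(h\omega)|)$. On $B_j$ it satisfies

$$(1-w_j)^2\le(1-\kappa(h\omega))^2,\qquad w_j\le\kappa_\delta(h\omega),$$

where $\kappa_\delta(x)$ is the supremum of $|\kappa|$ over $[x/(1+\delta),(1+\delta)x]$. By (4.5)

$$\sum_j\frac{w_j^2v_j}m\le(1+C\delta)\frac{V(\kappa_\delta)}{mNh^2}.$$

Since $V(\kappa_\delta)\to V(\kappa)$ by dominated convergence, (4.3) follows. □

## 5. The minimax error.

Let $f_0$ be an infinitely differentiable density on the line, positive on $(\varepsilon,R)$ and zero elsewhere. Put $|q|_\beta^2=\frac2\pi\int_0^\infty\omega^{2\beta}\tilde q(\omega)^2d\omega$. For integer β and q supported in $[\varepsilon,R]$, this equals $\int(q^{(\beta)})^2$. Let $\mathcal P$ be the class of all packings with intensity λ such that

$$|f-f_0|_\beta^2\le Q\qquad\text{and}\qquad D\le H.$$

The analogue of the constant of Pinsker (1980) turns out to be

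$$P(\beta,Q)=(\beta+1)\,Q^{1/(\beta+1)}\Big(\frac\beta{4\pi(\beta+1)(\beta+2)}\Big)^{\beta/(\beta+1)}.$$

**Theorem 5.1.** *Fix $\beta>1/2$, $Q>0$, H, $f_0$ and the number m of independent fields. Let $A\to\infty$, with λ either fixed or depending on A in such a way that $N\ge A^{1/3}$.*

*(i) If $m\ge3$, the estimator of section 4, which does not use β, Q, H, $f_0$ or λ, satisfies*

$$\limsup\ (mN)^{\beta/(\beta+1)}\sup_{\mathcal P}E\|\hat f-f\|^2\le P(\beta,Q).$$

*(ii) If $m\ge1$, $\lambda^2A\to0$, and H exceeds a constant depending on ε and R, then*

$$\liminf\ (mN)^{\beta/(\beta+1)}\inf_{f^*}\sup_{\mathcal P}E\|f^*-f\|^2\ge c_0^{\beta/(\beta+1)}P(\beta,Q),$$

*where $c_0=\frac2\pi\int\arccos(\varepsilon/r)f_0(r)\,dr$. The infimum is over all estimators based on the radii and positions of the profiles.*

Notice that $c_0\ge1-\varepsilon\int r^{-1}f_0(r)\,dr$. This is arbitrarily close to one when ε is small compared with most radii. So $P(\beta,Q)$ is the smallest constant, depending only on β and Q, for which a statement like (i) can hold.

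**Proof.** Since $\beta>1/2$, the densities in the class are uniformly bounded, and theorem 4.1 applies. Its remainder is negligible because $N\ge A^{1/3}$. For $\eta>0$ take

$$\kappa(x)=\min\{1,(1+\eta)(1-x^\beta)_+\}.$$

Then $0\le1-\kappa(x)\le x^\beta$, and $\kappa=1$ near zero. The bias due to $f-f_0$ has norm at most $Q^{1/2}h^\beta$, and the bias due to $f_0$ has norm $o(h^\beta)$. Moreover

$$V(\kappa)\le(1+\eta)^2V_\beta,\qquad V_\beta=\frac1{2\pi}\int_0^1x(1-x^\beta)^2dx=\frac{\beta^2}{4\pi(\beta+1)(\beta+2)}.$$

The minimum over h of $Qh^{2\beta}+V_\beta/(mNh^2)$ equals $P(\beta,Q)(mN)^{-\beta/(\beta+1)}$. Letting $\eta\downarrow0$ proves (i). Part (ii) is proved in the appendix. □

**Remark 5.2.** If β, Q and λ are known, the same computation and theorem 3.1 give the bound in (i) from a single field.

## 6. Discussion.

The random orientation cannot be dispensed with. Put the centres on a uniformly shifted cubic lattice with spacing 2R, give the spheres independent radii, and cut parallel to a layer. All spheres that are hit then lie at the same unknown height s. Adding one small constant to $s^2$ and to all squared radii leaves the profiles unchanged, so no estimator is consistent for all f. With an isotropic plane the same packing has a bounded design factor, and all our upper bounds apply. If the material is itself isotropic, any fixed plane will do.

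Several questions remain. We obtain no central limit theorem, since we control only second moments. The third field is used only in case 3 of lemma 4.2, and we do not know whether adaptation is possible in this generality from one or two fields. In particular we have not proved that the original leave-one-profile-out method works. The lower bound uses dilute packings, so at a fixed high volume fraction a smaller error may be attainable. Finally, the block sizes in section 4 were chosen to keep the proof simple and have not been tuned for moderate samples.

## Appendix. Proof of theorem 5.1(ii).

We use a prior built from local trigonometric functions, in the tradition of Pinsker (1980) and Golubev & Nussbaum (1990), and the Van Trees inequality (Gill & Levit (1995)). Let a real parameter ϑ of a regular model, with Fisher information $I(\vartheta)$, have a compactly supported $C^1$ prior density with Fisher information $I_0$. The inequality states that every estimator of an affine function of ϑ with slope c has Bayes quadratic risk at least $c^2/(EI(\vartheta)+I_0)$.

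*Reduction to a Poisson model.* Take Poisson centres with intensity $\lambda_0$ and independent radii with density f. Delete every sphere whose centre is within 2R of another centre. The result is a packing with radius density f and intensity $\lambda_0\exp(-32\pi R^3\lambda_0/3)$. Since $\lambda\to0$, this equals λ for some $\lambda_0\sim\lambda$.

The second order product density of the retained centres is at most $\lambda_0^2$, and it equals $\lambda^2$ beyond distance 4R. So (2.3) holds with $\nu=3$ and with M depending only on R. By theorem 2.3 we have $D\le H$ if H is large enough.

The deletion changes the observations with probability $O(\lambda^2A)=o(1)$. Without it, the profile radii form a Poisson process with intensity $N'yG_f(y)$, where $N'=m\lambda_0A\sim mN$, and the positions carry no information. We first work in this model.

*The prior.* Fix $\eta\in(0,1/2)$. The function $G_0=G_{f_0}$ is continuous and positive on $[0,R)$, and $\int_\varepsilon^RG_0=\pi c_0$. Choose finitely many non-overlapping intervals $I_j=[x_j,x_j+\ell]\subset(\varepsilon,R)$ such that

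$$c_1:=\frac\ell\pi\sum_jg_j\ge(1-\eta)c_0,\qquad g_j:=\min_{I_j}G_0 .$$

Let $\chi_j$ be smooth and supported in the interior of $I_j$, with $0\le\chi_j\le1$ and $\int\chi_j^2>(1-\eta)\ell$. Define Ω by

$$\frac{c_1\beta\,\Omega^{2\beta+2}}{4\pi(\beta+1)(\beta+2)N'}=(1-\eta)Q. \tag{A.1}$$

For the integers l with $\omega_l:=\pi l/\ell\in[\eta\Omega,(1-\eta)\Omega]$, put

$$\psi_{jl}(r)=\sqrt{2/\ell}\;\chi_j(r)\sin\omega_l(r-x_j),\qquad q_{jl}=\psi_{jl}-\Big(\int\psi_{jl}\Big)f_0,$$

$$\sigma_{jl}^2=\frac{g_j\omega_l}{2\pi N'},\qquad s_{jl}^2=\sigma_{jl}^2\big((\Omega/\omega_l)^\beta-1\big).$$

There are $O(\Omega)$ pairs $(j,l)$, and $s_{jl}^2=O(\Omega^{-2\beta-1})$. For large Ω we have $1-\eta\le\|\psi_{jl}\|^2\le1$. Integration by parts gives, for every k and all $\omega\ge0$,

$$|\tilde\psi_{jl}(\omega)|+|\tilde\psi_{jl}'(\omega)|\le C_k(1+|\omega-\omega_l|)^{-k},\qquad\Big|\int\psi_{jl}\Big|\le C_k\Omega^{-k}. \tag{A.2}$$

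Let the $\zeta_{jl}$ be independent, with a symmetric compactly supported $C^1$ density which has variance at most 1 and Fisher information at most $1+\eta$. A smoothly truncated normal density will do. Put $\vartheta_{jl}=s_{jl}\zeta_{jl}$ and

$$f_\vartheta=f_0+\sum\vartheta_{jl}q_{jl}.$$

On the support of the prior,

$$|f_\vartheta-f_0|\le C\Omega^{1/2-\beta}f_0,\qquad\|f_\vartheta-f_0\|^2\le C\Omega^{-2\beta}. \tag{A.3}$$

So for large Ω the function $f_\vartheta$ is a density, and $G_{f_\vartheta}\ge(1-o(1))G_0$.

By (A.2) we have $|\psi_{jl}|_\beta^2\le(1+o(1))\omega_l^{2\beta}$, and the corresponding inner product of $\psi_{jl}$ and $\psi_{j'l'}$ is $O(\Omega^{2\beta}(1+|l-l'|)^{-2})$. Hence $|\sum\vartheta_{jl}\psi_{jl}|_\beta^2$ has variance $O(1/\Omega)$. Its mean is at most

$$(1+o(1))\frac{c_1}{2\pi N'}\int_0^\Omega\omega^{2\beta+1}\big((\Omega/\omega)^\beta-1\big)\,d\omega=(1-\eta+o(1))Q .$$

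The multiples of $f_0$ in the $q_{jl}$ are negligible by (A.2). Therefore

$$P\big(|f_\vartheta-f_0|_\beta^2>Q\big)\to0. \tag{A.4}$$

*The information.* The Fisher information for $\vartheta_{jl}$ is $N'\int G_{q_{jl}}^2G_{f_\vartheta}^{-1}\,y\,dy$. The model is regular, because $G_{q_{jl}}/G_{f_\vartheta}$ is bounded. Write ψ for $\psi_{jl}$. By (3.1)

$$\tilde\psi(\omega)=\frac\omega2\int J_0(\omega y)G_\psi(y)\,y\,dy .$$

The Hankel isometry, (A.2) and $\tilde\psi(0)=0$ now give

$$\int G_\psi(y)^2\,y\,dy=4\int_0^\infty\frac{\tilde\psi(\omega)^2}\omega\,d\omega\le(1+o(1))\frac{2\pi}{\omega_l}.$$

The function $G_\psi$ vanishes to the right of $I_j$. To the left of $I_j$ it is $O(\Omega^{-k})$ for every k, by integration by parts. On $I_j$ we have $G_0\ge g_j$. Since $G_{q_{jl}}=G_\psi-(\int\psi)G_0$, the information is at most $(1+o(1))\sigma_{jl}^{-2}$, uniformly in j, l and ϑ.

*The Bayes risk.* By Bessel's inequality $\|q\|^2\ge\sum\langle q,\psi_{jl}\rangle^2$ for every q. Given the other coordinates, $\langle f_\vartheta,\psi_{jl}\rangle$ is affine in $\vartheta_{jl}$, with slope at least $1-\eta-o(1)$. The Van Trees inequality therefore gives, for every estimator $f^*$,

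$$E\|f^*-f_\vartheta\|^2\ge\Big(\frac{(1-\eta)^2}{1+\eta}-o(1)\Big)\sum_{j,l}\frac{\sigma_{jl}^2s_{jl}^2}{\sigma_{jl}^2+s_{jl}^2}. \tag{A.5}$$

The sum is asymptotic to

$$\frac{c_1\Omega^2}{2\pi N'}\int_\eta^{1-\eta}x(1-x^\beta)\,dx .$$

If the integral is extended to $[0,1]$, then by (A.1) this expression equals

$$(\beta+1)(1-\eta)Q\,\Omega^{-2\beta}=P(\beta,(1-\eta)Q)\,(c_1/N')^{\beta/(\beta+1)}.$$

Finally we return to packings. By (A.3), any estimator can be projected on a ball of radius $C\Omega^{-\beta}$ about $f_0$ without increasing its loss at any $f_\vartheta$. The loss is then $O(\Omega^{-2\beta})$, which is the order of (A.5). So events of probability $o(1)$ change the Bayes risk by a negligible amount. This applies to the event in (A.4), and to the event that the deletion changes the observations. Hence (A.5) is also an asymptotic lower bound for the maximal risk over $\mathcal P$. Letting $\eta\downarrow0$ completes the proof. □
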